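\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\dw}{\,\mathrm{d}\omega}

\title{Morse theory for orthogonality type constraints in Lebesgue spaces and a Shapley--Folkman theorem up to homotopy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-8ex}

\begin{abstract}
We study programs in which an orthogonality type constraint with bounds, or any other compact constraint, is imposed almost everywhere on a cube. The objective is a smooth function of an integral state, and there are no coupling constraints. In finite dimensions, the global structure under orthogonality type constraints is described by T-stationary points. We show that in Lebesgue spaces this role passes to Pontryagin's principle, taken in the relaxed sense if the state is infinite-dimensional. Deformation and cell-attachment theorems are proved for strict lower level sets. Under nondegeneracy, exactly one T-stationary point per Pontryagin state persists on fine meshes. All others, whatever their index, cancel in pairs with asymptotically equal values. On an interval with $k$ cells, the gap has the sharp order $1/k$ for Lipschitz data and a finite-dimensional state. The main tool is a homotopy version of the Shapley--Folkman theorem. A sum of $k$ continuous maps from contractible spaces to $\R^d$, with images of diameter at most $D$, is a homotopy equivalence to the closed convex hull of its range with any error above $(d+1)D$. This bound is independent of $k$ and cannot in general be lowered below $(d-1)D$. We also apply it to sparsity constrained optimization with bounded variables and a finite-dimensional state.
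\end{abstract}

{\bf Keywords: orthogonality type constraints, T-stationarity, Pontryagin's principle, Morse theory, Shapley--Folkman theorem, sparsity constraint}

\vspace{1ex}
{\bf MSC-classification: 90C26, 49K27, 58E05, 52A27}

\section{Introduction}

The object of this paper is the following problem with pointwise constraints:
\[
\mathcal P:\quad \min_x\ f(x)=\varphi(A(x))\quad\mbox{s.\,t.}\quad x\in M
\]
with
\[
M=\left\{x\in L^2(\Omega,\R^r)\mid x(\omega)\in K \mbox{ for a.\,e. }\omega\right\},\qquad
A(x)=\int_\Omega\alpha(\omega,x(\omega))\dw .
\]
Here $\Omega=[0,1]^N$, the set $K\subset\R^r$ is nonempty and compact, $\alpha$ is a continuous map from $\Omega\times K$ to a Hilbert space $Y$, and $\varphi\in C^2(Y,\R)$ has a bounded second derivative. We call $A(x)$ the state. It may consist, for instance, of a running cost and the solution of a linear differential equation controlled by $x$. Our leading case is the orthogonality type constraint with bounds,
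\[
K_c=\left\{u\in\R^2\mid u_1\cdot u_2=0,\ 0\le u_2\le c,\ |u_1|\le c\right\},\qquad c>0.
\]
Divide $\Omega$ into $k$ congruent cubes $\Omega_1,\ldots,\Omega_k$, and let $M_k\cong K^k$ consist of the feasible functions which are constant on each of them. We denote the restriction of $\mathcal P$ to $M_k$ by $\mathcal P_k$. For $K=K_c$ it is a mathematical program with $k$ orthogonality type constraints (MPOC).

\citet{LS} introduced T-stationarity for MPOC and justified it by Morse theory. The homotopy type of the lower level sets changes only at T-stationary points, and each nondegenerate one attaches a cell. Parallel results hold for related constraints, see \citet{JRS} and \citet{Sh}. However, even a strongly convex objective may have $3^k$ T-stationary points, and these theorems give the same weight to all of them. We ask which of them matter when $k$ is large, and which stationarity concept is topologically relevant in the limit. The answers are as follows.

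\begin{itemize}
\item[(1)] The Shapley--Folkman theorem holds up to homotopy. In its classical form it bounds the distance between a sum of $k$ sets in $\R^d$ and its convex hull, see \citet{Starr}. This yields estimates of duality gaps, see \citet{AE}. For summands parametrized by contractible spaces, Theorem \ref{thm:sf} provides a continuous rounding map from the convex hull. It also provides a deformation of the whole product space along which the sum hardly moves. The error is independent of $k$, and it controls homotopy in all degrees at once. It grows linearly in $d$, and this is unavoidable, see Proposition \ref{prop:sharp}.

\item[(2)] The global structure of $\mathcal P$ is governed by Pontryagin's principle. For every compact $K$, the strict lower level sets are homotopy-equivalent to those of the convexified problem, see Theorem \ref{thm:conv}. They change only at what we call Pontryagin states, and each nondegenerate one attaches a cell, see Theorems \ref{thm:def} and \ref{thm:cell}. If $\dim Y<\infty$, these are exactly the states of the feasible points which satisfy Pontryagin's principle, and nondegeneracy is generic. If $\dim Y=\infty$, limits of chattering controls have to be admitted.

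\item[(3)] Only boundedly many T-stationary points survive mesh refinement. Assume that $\mathcal P$ and $\mathcal P_k$ are nondegenerate and that $k$ is large. Then there is one surviving point for each Pontryagin state, and it has the same index. The remaining ones cancel in pairs whose values differ by $o(1)$, see Theorem \ref{thm:mesh}. The difference is $O(1/k)$ if $\dim Y<\infty$, $N=1$, and $\alpha$ is Lipschitz in $\omega$. In Example \ref{ex} this order is attained, and three out of $3^k$ points survive.

\item[(4)] Finally, we treat sparsity constrained nonlinear optimization (SCNO) with bounded variables and a $d$-dimensional state. For sparsity levels $s\ge d+3$, its lower level sets agree with those of the convexified problem up to homotopy and a shift of the level. The shift amounts to $3d+11$ changes of a single variable, see Theorem \ref{thm:scno}. The proof passes through the relaxation of \citet{BKS}, which \citet{LS} showed to be always degenerate. What matters here is its product structure.
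\end{itemize}

Several ideas are taken from earlier work. Continuous versions of Lyapunov's convexity theorem are due to \citet{Fr}, \citet{Samet}, and \citet{BC}. Theorem \ref{thm:conv} belongs to this tradition, which works with nonatomic measures. Sections of projections of polytopes were studied by \citet{BS}. The new step in Theorem \ref{thm:sf} is to choose a section compatible with all partial sums, and to absorb the variables into it one at a time. \citet{FB} proved asymptotic connectedness of lower level sets for wide neural networks, a related statement in degree zero. Morse theory for smooth control problems goes back to \citet{AV}. Our analysis of the convexified problem uses the duality of \citet{To} and is close to the Morse theory of \citet{Fu} for sets of positive reach.

Section 2 introduces Pontryagin states and their index. Section 3 contains the Shapley--Folkman theorem up to homotopy. Morse theory for $\mathcal P$ is developed in Section 4 and related to T-stationarity in Section 5. Section 6 deals with SCNO.

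We use the following notation. Let $C$ be the closed convex hull of $A(M)$. It is compact, since it lies in the closed convex hull of $\alpha(\Omega\times K)$. The convexified problem is to minimize $\varphi$ on $C$. Lower level sets are always strict:
\[
M^a=\{x\in M\mid f(x)<a\},\qquad C^a=\{y\in C\mid\varphi(y)<a\},
\]
and likewise for other feasible sets. We put $G=\max_{y\in C}\|\nabla\varphi(y)\|$ and $D_0=\max_\omega\diam\alpha(\omega,K)$. The nearest point projection onto a closed convex set $P$ is $\pr_P$. The set $M$ carries the $L^2$-topology, which agrees on $M$ with the $L^1$-topology. By dominated convergence, $A$ is continuous.

\section{Optimality conditions}

We first recall T-stationarity in the form it takes for $\mathcal P_k$. Whenever it is mentioned, we assume that $K=K_c$ and that $\alpha$ has continuous first and second derivatives in $u$ on $\Omega\times\R^2$. Then $\mathcal P_k$ is an MPOC with $C^2$-data, and the linear independence constraint qualification holds everywhere.

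\begin{definition}[T-stationary point, \citealp{LS}]
A point $x=(x_1,\ldots,x_k)\in M_k$ is T-stationary if it holds for every $i$:
\begin{itemize}
\item[(i)] If $x_i\neq(0,0)$, then $x_i$ is a Karush-Kuhn-Tucker point of $f$, as a function of this component, on the segment of $K_c$ containing it.
\item[(ii)] If $x_i=(0,0)$, then the partial derivatives $\varrho_1,\varrho_2$ of $f$ with respect to this component satisfy $\varrho_1=0$ or $\varrho_2\le0$.
\end{itemize}
It is nondegenerate if active bounds have positive multipliers, $\varrho_1\ne0$ and $\varrho_2<0$ hold in (ii), and the Hessian of $f$ in the free variables is nonsingular. Its T-index is then the number of negative eigenvalues of this Hessian plus the number of components equal to $(0,0)$.
\end{definition}

For the problem $\mathcal P$ we use the minimized Hamiltonian
\begin{equation}\label{eq:H}
H(p)=\int_\Omega\min_{u\in K}\langle p,\alpha(\omega,u)\rangle\dw=\min_{y\in C}\langle p,y\rangle,\qquad p\in Y.
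\end{equation}
In the second equality, ``$\le$'' is obvious. The reverse inequality follows by testing with step functions, since $\alpha$ is uniformly continuous.

\begin{definition}[Pontryagin state]
A point $\bar y\in C$ is called a Pontryagin state if $\langle\bar p,\bar y\rangle=H(\bar p)$ holds for $\bar p=\nabla\varphi(\bar y)$. We call $\varphi(\bar y)$ a Pontryagin value.
\end{definition}

The name is explained by the next lemma.

\begin{lemma}[Pontryagin's principle]
The state of $\bar x\in M$ is a Pontryagin state if and only if
\begin{equation}\label{eq:pmp}
\bar x(\omega)\ \mbox{ minimizes }\ \langle\bar p,\alpha(\omega,\cdot)\rangle\ \mbox{ on } K \mbox{ for a.\,e. }\omega,
\end{equation}
where $\bar p=\nabla\varphi(A(\bar x))$. A Pontryagin state $\bar y$ is the state of some $\bar x\in M$ if $\dim Y<\infty$, or if $\langle\nabla\varphi(\bar y),\alpha(\omega,\cdot)\rangle$ has a unique minimizer on $K$ for a.\,e.\ $\omega$.
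\end{lemma}

\begin{proof}
The difference $\langle\bar p,A(x)\rangle-H(\bar p)$ is the integral of a nonnegative function. This function vanishes exactly where $x(\omega)$ is a minimizer, which gives the first claim. If $\dim Y<\infty$, then $A(M)$ is compact and convex, see \citet{Au}, so $A(M)=C$. In the other case, let $\bar x(\omega)$ be the unique minimizer. If $\langle\bar p,A(x^l)\rangle\to H(\bar p)$, then a subsequence of $x^l$ converges to $\bar x$ almost everywhere. Hence $\bar x\in M$, and $A(\bar x)$ is the only minimizer of $\langle\bar p,\cdot\rangle$ on the closure of $A(M)$. Since this closure is compact, the same holds on $C$. Thus $\bar y=A(\bar x)$.
\end{proof}

Note that (\ref{eq:pmp}) requires global optimality at almost every point of $\Omega$, whereas T-stationarity does not even require local optimality in the single components.

We fix $\tau>0$ with $\tau\sup_Y\|\nabla^2\varphi\|<1$. Then $T(y)=y-\tau\nabla\varphi(y)$ is a $C^1$-diffeomorphism of $Y$, and both $T$ and $T^{-1}$ are Lipschitz. By (\ref{eq:H}), the Pontryagin states are the solutions of $y=\pr_C(T(y))$.

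\begin{definition}[Nondegeneracy and P-index]
A Pontryagin state $\bar y$ is called nondegenerate if the following conditions hold:
\begin{itemize}
\item[] NP1: $\pr_C$ has a Fr\'echet derivative $\Pi$ at $T(\bar y)$,
\item[] NP2: the operator $W=(I-\tau B)^{-1}-\Pi$ is invertible, where $B=\nabla^2\varphi(\bar y)$.
\end{itemize}
Its P-index is the number of negative eigenvalues of $W$, counted with multiplicity.
\end{definition}

The operator $\Pi$ is self-adjoint, since $\pr_C$ is a gradient. It is compact, since $\pr_C$ has compact range. Therefore the P-index is finite. Although we assume nothing about the boundary of $C$, nondegeneracy is typical for finite-dimensional states.

\begin{proposition}[Genericity]
Let $\dim Y<\infty$. For almost every $v\in Y$, all Pontryagin states of $\mathcal P$ with $\varphi$ replaced by $\varphi-\langle v,\cdot\rangle$ are nondegenerate.
\end{proposition}

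\begin{proof}
Consider the Lipschitz map $\mathcal N(z)=\nabla\varphi(\pr_Cz)+(z-\pr_Cz)/\tau$, known as Robinson's normal map. For a Pontryagin state $\bar y$ of the perturbed problem, the point $\bar z=\bar y-\tau(\nabla\varphi(\bar y)-v)$ satisfies $\pr_C\bar z=\bar y$ and $\mathcal N(\bar z)=v$. If NP1 holds, then $\mathcal N$ has the derivative $(I-\tau B)W/\tau$ at $\bar z$. By Rademacher's theorem, $\pr_C$ is differentiable outside a null set, and $\mathcal N$ maps this set to a null set. By the area formula, the points where $\mathcal N$ has a singular derivative also have an image of measure zero. Every $v$ outside these two images has the required property.
\end{proof}

Usually the P-index can be read off from the Hamiltonian.

\begin{proposition}[Index formula]\label{prop:index}
Let $\bar y$ be a Pontryagin state, let $H$ be of class $C^2$ near $\bar p=\nabla\varphi(\bar y)$, and put $Q=-\nabla^2H(\bar p)$. Then $\bar y$ is nondegenerate if and only if $I+Q^{1/2}BQ^{1/2}$ is invertible. In this case its P-index is the number of negative eigenvalues of this operator.
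\end{proposition}

\begin{proof}
Since $H$ is concave, $Q$ is positive semidefinite. The point $y=\pr_Cz$ minimizes $\langle (y-z)/\tau,\cdot\rangle$ on $C$. Hence $y=\nabla H((y-z)/\tau)$ for $z$ near $T(\bar y)$. As $\pr_C$ is Lipschitz, linearization of this equation gives NP1 with $\Pi=(\tau I+Q)^{-1}Q$. The operator
\[
\begin{pmatrix}(I-\tau B)^{-1}&\Pi^{1/2}\\ \Pi^{1/2}&I\end{pmatrix}
\]
has invertible positive diagonal blocks. Its two Schur complements are therefore simultaneously invertible, and they have equally many negative eigenvalues. One of them is $W$. The other is
\[
I-\Pi+\tau\,\Pi^{1/2}B\,\Pi^{1/2}=\tau(\tau I+Q)^{-1/2}\left(I+Q^{1/2}BQ^{1/2}\right)(\tau I+Q)^{-1/2}.\qedhere
\]
\end{proof}

\section{Shapley--Folkman theorem up to homotopy}

This section is independent of $\mathcal P$. The letters $A$ and $C$ denote an arbitrary map and an arbitrary convex set in a normed space.

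\begin{definition}[$\delta$-equivalence]
A continuous map $A:X\to C$ is called a $\delta$-equivalence if there are continuous maps $R:C\to X$ and $\Gamma:X\times[0,1]\to X$ such that for all $x$, $y$ and $t$:
\[
\Gamma(x,0)=x,\qquad\Gamma(x,1)=R(A(x)),
\]
\[
\|A(R(y))-y\|\le\delta,\qquad\|A(\Gamma(x,t))-A(x)\|\le\delta .
\]
\end{definition}

Such a map compares the lower level sets of all objectives that depend on $x$ through $A(x)$.

\begin{lemma}[Lower level sets]\label{lem:level}
Let $A:X\to C$ be a $\delta$-equivalence, let $\varphi$ be $G$-Lipschitz on $C$, and put $f=\varphi\circ A$. Then, for every $a$, we have maps
\[
A:X^a\to C^a,\qquad R:C^a\to X^{a+G\delta}.
\]
Their compositions are homotopic to the inclusions $X^a\subset X^{a+G\delta}$ and $C^a\subset C^{a+G\delta}$. If $\varphi$ is convex, then every nonempty $X^a$ can be contracted to a point within $X^{a+G\delta}$.
\end{lemma}

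\begin{proof}
Use $\Gamma$ for $R\circ A$, and use the segments from $y$ to $A(R(y))$ for $A\circ R$. Along both homotopies the objective increases by at most $G\delta$. If $\varphi$ is convex, then $R\circ A$ factors through the convex set $C^a$.
\end{proof}

We come to the result on which the rest of the paper is built.

\begin{theorem}[Shapley--Folkman up to homotopy]\label{thm:sf}
Let $\R^d$ carry any norm. Let $X_1,\ldots,X_k$ be contractible spaces, and let $\alpha_i:X_i\to\R^d$ be continuous with $\diam\alpha_i(X_i)\le D$. Put
\[
X=X_1\times\cdots\times X_k,\qquad A(x)=\sum_{i=1}^k\alpha_i(x_i),\qquad C=\overline{\conv}\,A(X).
\]
Then $A:X\to C$ is a $\delta$-equivalence for every $\delta>(d+1)D$.
\end{theorem}

\begin{proof}
Put $\eta=\delta-(d+1)D$. Fix a contraction of each $X_i$ to a point $o_i$. After a translation we may assume $\alpha_i(o_i)=0$.

\emph{Step 1: Polytopes.} Choose points $v_{i1},\ldots,v_{in_i}\in X_i$, and put
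\[
P_i=\conv\{0,\alpha_i(v_{i1}),\ldots,\alpha_i(v_{in_i})\},\qquad P=P_1+\cdots+P_k,\qquad\beta_i=\pr_{P_i}\circ\,\alpha_i,
\]
where projections are Euclidean. The sets $\alpha_i(X_i)$ are totally bounded. Hence the points can be chosen such that
\begin{equation}\label{eq:eta}
\sum_{i=1}^k\|\beta_i(x_i)-\alpha_i(x_i)\|\le\eta\ \mbox{ on }X,\qquad\|\pr_P(y)-y\|\le\eta\ \mbox{ on }C.
\end{equation}
Let $\Delta_i=\{\lambda_i\in\R^{n_i}\mid\lambda_i\ge0,\ \sum_j\lambda_{ij}\le1\}$ and $\Delta=\Delta_1\times\cdots\times\Delta_k$. The linear map $L\lambda=\sum_{i,j}\lambda_{ij}\alpha_i(v_{ij})$ sends $\Delta$ onto $P$.

There are continuous maps $\iota_i:\Delta_i\to X_i$ which send the vertices $0,e_1,\ldots,e_{n_i}$ to $o_i,v_{i1},\ldots,v_{in_i}$. Indeed, compose a linear function separating the vertices with a path through these points. The vectors $\alpha_i(\iota_i(\lambda_i))$ and $\sum_j\lambda_{ij}\alpha_i(v_{ij})$ both lie in $\conv\alpha_i(X_i)$. They thus differ by at most $D$, and they coincide if $\lambda_i$ is a vertex.

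\emph{Step 2: A lexicographic section.} Order the coordinates of $\lambda$ so that the block $\lambda_k$ comes first, then $\lambda_{k-1}$, and so on. For $y\in P$, let $\sigma(y)$ be the lexicographically smallest point of the fibre $\{\lambda\in\Delta\mid L\lambda=y\}$. We claim:
\begin{itemize}
\item[(a)] $\sigma$ is continuous,
\item[(b)] $\sigma_i(y)$ is a vertex of $\Delta_i$ for all but at most $d$ indices $i$,
\item[(c)] if $0\le i\le k$ and $y\in P_1+\cdots+P_i$, then $\sigma_l(y)=0$ for all $l>i$.
\end{itemize}
A point $\lambda\in\Delta$ lies outside $\sigma(P)$ if and only if some lexicographically negative $\xi\in\ker L$ is a feasible direction of $\Delta$ at $\lambda$. Since $\Delta$ is a polytope, $\xi$ is then also feasible at all points of $\Delta$ near $\lambda$. So $\sigma(P)$ is compact, and $L:\sigma(P)\to P$ is a continuous bijection. Its inverse $\sigma$ is therefore continuous, which is (a).

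If $\sigma_i(y)$ is not a vertex, it can be moved within $\Delta_i$ in two opposite directions. Suppose this happens for $d+1$ blocks. Then a nontrivial combination $\xi$ of these directions lies in $\ker L$, and both $\xi$ and $-\xi$ are feasible. One of them is lexicographically negative. This contradiction proves (b).

In (c), the fibre contains a point whose blocks $l>i$ vanish. These blocks come first in our order, and all coordinates are nonnegative. Hence they also vanish at $\sigma(y)$.

Now put $\rho_i=\iota_i\circ\sigma_i$ and $\rho=(\rho_1,\ldots,\rho_k):P\to X$. By (b) and Step 1,
\begin{equation}\label{eq:round}
\|A(\rho(y))-y\|\le dD\quad\mbox{for all }y\in P.
\end{equation}
Thus $R=\rho\circ\pr_P$ satisfies $\|A(R(y))-y\|\le dD+\eta\le\delta$ on $C$.

\emph{Step 3: The homotopy.} For $x\in X$, $0\le i\le k$, and $y\in P_1+\cdots+P_i$ we define
\[
y_i(x)=\sum_{l\le i}\beta_l(x_l),\qquad
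z_i(y,x)=\left(\rho_1(y),\ldots,\rho_i(y),x_{i+1},\ldots,x_k\right).
\]
By (c), $\rho_l(y)=o_l$ for $l>i$, so that $\sum_{l\le i}\alpha_l(\rho_l(y))=A(\rho(y))$. Together with (\ref{eq:eta}) and (\ref{eq:round}) this gives
\begin{equation}\label{eq:stage}
\|A(z_i(y,x))-A(x)\|\le dD+\|y-y_i(x)\|+\eta .
\end{equation}
We start at $z_0(0,x)=x$. For $i=1,\ldots,k$ we pass from $z_{i-1}(y_{i-1}(x),x)$ to $z_i(y_i(x),x)$ in two moves.

First, contract the $i$-th component from $x_i$ to $o_i$. This changes $A$ by at most $D$. By (\ref{eq:stage}) for $i-1$, the distance to $A(x)$ stays at most $\delta$. By (c), we arrive at $z_i(y_{i-1}(x),x)$.

Second, follow $z_i(y_{i-1}(x)+t\beta_i(x_i),x)$ for $t\in[0,1]$. This is well defined, because $t\beta_i(x_i)\in P_i$. Since $\|\beta_i(x_i)\|\le D$, the distance to $A(x)$ is again at most $\delta$ by (\ref{eq:stage}).

After $k$ stages we are at $\rho(y_k(x))$. Finally, move the argument of $\rho$ along the segment from $y_k(x)$ to $\pr_P(A(x))$. Both ends are within $\eta$ of $A(x)$, so the distance is at most $dD+\eta$. All moves depend continuously on $x$, and their concatenation is the required $\Gamma$.
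\end{proof}

The errors of the $k$ stages do not add up, because each stage rounds a partial sum of the original point $x$.

For a compact convex set $C$ in the Hilbert space $Y$, let $w_d(C)$ be the infimum of $\diam\,(I-\pi)C$ over all orthogonal projections $\pi$ of rank at most $d$. By compactness, $w_d(C)\to0$ as $d\to\infty$.

\begin{lemma}[Hilbert spaces]\label{lem:hilbert}
Let $X$, $A$ and $D$ be as in Theorem \ref{thm:sf}, but with $\alpha_i:X_i\to Y$. Let $C\supset A(X)$ be compact and convex, and let all its points have distance at most $\vartheta$ from $\conv A(X)$. Then $A:X\to C$ is a $\delta$-equivalence whenever $\delta>(d+1)D+w_d(C)+\vartheta$ for some $d$.
\end{lemma}

\begin{proof}
Choose $\pi$ of rank at most $d$ such that $\delta'=\delta-\vartheta-\diam\,(I-\pi)C$ exceeds $(d+1)D$. By Theorem \ref{thm:sf}, $\pi A$ is a $\delta'$-equivalence to $C'=\overline{\conv}\,\pi A(X)$, with maps $R'$ and $\Gamma$. Put $R=R'\circ\pr_{C'}\circ\,\pi$. Then $R(A(x))=\Gamma(x,1)$. The vectors $A(R(y))-y$ and $A(\Gamma(x,t))-A(x)$ have images under $\pi$ of norm at most $\delta'+\vartheta$. Both are differences of points of $C$, so their images under $I-\pi$ have norm at most $\diam\,(I-\pi)C$.
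\end{proof}

In the Euclidean norm, the classical Shapley--Folkman--Starr bound has the order $\min\{\sqrt d,\sqrt k\}D$. For $\delta$-equivalences the correct orders are $d$ and, if the summands have bounded dimension, $k^{2/3}$.

\begin{proposition}[Sharpness]\label{prop:sharp}
In the setting of Theorem \ref{thm:sf} it holds:
\begin{itemize}
\item[(i)] For every $d\ge2$ there is an example with the maximum norm and $D=1$ in which $A$ is no $\delta$-equivalence for $\delta<d-1$. The same holds for the Euclidean norm with $D\le2$.
\item[(ii)] Let the norm be Euclidean, $D>0$, and let each $\alpha_i(X_i)$ lie in an affine subspace of dimension $\nu\ge1$. Then $A$ is a $\delta$-equivalence for $\delta=4\nu^{1/3}k^{2/3}D$, whatever $d$ is.
\item[(iii)] For infinitely many $k$ there are examples as in (ii), with $\nu=2$ and $D\le2$, in which $A$ is no $\delta$-equivalence for $\delta<k^{2/3}/16$.
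\end{itemize}
\end{proposition}

\begin{proof}
For (i) and (iii) take $m=d-1$ groups of $n$ indices each, so that $k=mn$. Put $X_i=[0,1]$ and
\[
\alpha_i(t)=t\,e_j+2\min\{t,1-t\}\,e_d\quad\mbox{for } i \mbox{ in the $j$-th group}.
\]
Then $C$ contains $[0,n]^m\times\{0\}$. Suppose that $A$ is a $\delta$-equivalence. For $y\in[0,n]^m$, let $g(y)$ consist of the first $m$ components of $A(R(y,0))$. Since $\dist(\cdot,\Z)$ is subadditive, we have
\begin{equation}\label{eq:g}
\|g(y)-y\|\le\delta,\qquad 2\sum_{j=1}^m\dist(g_j(y),\Z)\le\delta .
\end{equation}

(i) Let $n=2d-1$ and $\delta<d-1$. By the Poincar\'e--Miranda theorem, there is a point $y$ with $g_j(y)=n/2$ for all $j$. Since $n$ is odd, (\ref{eq:g}) gives $d-1\le\delta$, a contradiction.

(iii) Let $n$ be even, $m=n^2=k^{2/3}$, and $\delta<m/16$. Let $\kappa:\R\to\R$ equal $l$ on $[l-\frac14,l+\frac14]$ for each $l\in\Z$, and be affine in between. Applying $\kappa$ to all components of $g$, we get a map $\tilde g$ with $\|\tilde g(y)-y\|\le\delta+n/4$. By (\ref{eq:g}), at most $2\delta$ components of $\tilde g(y)$ are not integers. So $\tilde g$ takes values in a compact polyhedron of dimension less than $m/8$, and such a polyhedron embeds in $\R^{m/2}$.

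The $m/2$-skeleton of the cube $[0,n]^m$ is $(m/2-1)$-connected, and the central reflection acts freely on it. It therefore receives an equivariant map from the sphere of dimension $m/2$. By the Borsuk--Ulam theorem, $\tilde g(y)=\tilde g(y')$ for two opposite points of this skeleton. They differ by $n$ in at least $m/2$ coordinates. Hence $m/\sqrt2\le\|y-y'\|\le2\delta+n/2<3m/8$, which is impossible.

(ii) Let $E_i$ be the direction space of the $i$-th affine subspace, and let $\Sigma:E_1\oplus\cdots\oplus E_k\to\R^d$ be the summation map. Its squared singular values add up to $\nu k$. The set $C-C$ lies in the image of the ball of radius $\sqrt kD$. Projecting onto the $l$ leading singular directions gives $w_l(C)\le kD\sqrt{\nu/l}$. Now apply Lemma \ref{lem:hilbert} with the rank $l=\lceil\nu^{1/3}k^{2/3}\rceil$ and $\vartheta=0$.
\end{proof}

\section{Morse theory}

We return to $\mathcal P$. In this section $K$ is an arbitrary compact set, which need not be connected.

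\begin{theorem}[Convexification]\label{thm:conv}
For every open set $U\subset Y$, the map $A:A^{-1}(U)\to C\cap U$ is a homotopy equivalence. In particular, this holds for $A:M^a\to C^a$ and every $a\in\R$.
\end{theorem}

\begin{proof}
Write $M=X_1\times\cdots\times X_k$, where $X_i$ consists of the restrictions of feasible functions to $\Omega_i$. Each $X_i$ is contractible: replace $x$ by a fixed element of $K$ on $\{\omega\in\Omega_i\mid\omega_1\le t\}$, and let $t$ run from $0$ to $1$. The map $A$ is the sum of the integrals over the cubes $\Omega_i$, and each summand has an image of diameter at most $D_0/k$. We apply Lemma \ref{lem:hilbert} with $\vartheta=0$, choosing first $d$ and then $k$ large. It follows that $A:M\to C$ is a $\delta$-equivalence for every $\delta>0$.

Let $\mathbb B$ be a Euclidean unit ball of any finite dimension. Let $g:\partial\mathbb B\to A^{-1}(U)$ and $h:\mathbb B\to C\cap U$ be continuous with $h=A\circ g$ on $\partial\mathbb B$. Choose $\delta$ such that the closed $\delta$-neighborhood of $h(\mathbb B)$ lies in $U$. With the corresponding $R$ and $\Gamma$, extend $g$ by
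\[
\tilde g(\xi)=\begin{cases}R(h(2\xi)),&\|\xi\|\le1/2,\\ \Gamma\left(g(\xi/\|\xi\|),\,2-2\|\xi\|\right),&\|\xi\|\ge1/2.\end{cases}
\]
Then $A\circ\tilde g$ is within $\delta$ of $\tilde h(\xi)=h(\xi/\max\{1/2,\|\xi\|\})$. Hence $\tilde g$ maps into $A^{-1}(U)$. Moreover, $A\circ\tilde g$ is homotopic to $\tilde h$ along segments, and thus to $h$. These homotopies stay in $C\cap U$ and fix the boundary. So $A:A^{-1}(U)\to C\cap U$ is a weak homotopy equivalence.

The set $M$ is closed and decomposable in $L^1(\Omega,\R^r)$, hence a retract of this space, see \citet{BC}. The set $C$ is a retract of $Y$. Open subsets of $M$ and of $C$ are therefore absolute neighborhood retracts, and they have the homotopy type of CW-complexes. Whitehead's theorem completes the proof.
\end{proof}

Next we remove the constraint $y\in C$ by duality. For $z\in Y$ put
\[
\psi(z)=\max_{y\in Y}\left\{\varphi(y)-\frac{\|y-z\|^2}{2\tau}\right\},\qquad
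\Psi(z)=\psi(z)+\frac{\dist^2(z,C)}{2\tau},
\]
and let $Y^a=\{z\in Y\mid\Psi(z)<a\}$.

\begin{lemma}[Dual function]\label{lem:dual}
The function $\Psi$ has the Lipschitz gradient
\[
\nabla\Psi(z)=\left(T^{-1}(z)-\pr_C(z)\right)/\tau
\]
and satisfies the Palais--Smale condition. Its critical points are the points $T(\bar y)$ for Pontryagin states $\bar y$, and $\Psi(T(\bar y))=\varphi(\bar y)$. For every $a$, the map $T\circ A:M^a\to Y^a$ is a homotopy equivalence.
\end{lemma}

\begin{proof}
The function maximized in $\psi(z)$ is strongly concave, and its maximizer is $T^{-1}(z)$. So $\nabla\psi(z)=(T^{-1}(z)-z)/\tau$. This gives the gradient of $\Psi$, its critical points and its critical values. If $\nabla\Psi(z^l)\to0$, then $T^{-1}(z^l)$ approaches the compact set $C$. Hence $z^l$ has a convergent subsequence.

Consider $J(y,z)=\psi(z)+\|y-z\|^2/(2\tau)$ on $C\times Y$. It is convex in $y$. It is also convex in $z$, being a maximum of affine functions of $z$. For fixed $y$, its minimum is $\varphi(y)$ and is attained at $z=T(y)$. For fixed $z$, its minimum is $\Psi(z)$ and is attained at $y=\pr_C(z)$. Moving $z$ along segments, we deform $\{J<a\}$ onto the graph of $T$ over $C^a$. Moving $y$ along segments, we deform it onto the graph of $\pr_C$ over $Y^a$. Thus $T:C^a\to Y^a$ is a homotopy equivalence. It remains to apply Theorem \ref{thm:conv}.
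\end{proof}

We use the two basic theorems of \citet{Pa} in the following form. Let a function on $Y$ have a locally Lipschitz gradient and satisfy the Palais--Smale condition, and let $a<b$ be regular values. If there is no critical value between them, then the inclusion of the lower level sets is a homotopy equivalence. Suppose instead that there is exactly one, and that the function is a nondegenerate quadratic polynomial near each critical point on this level. Then each such point attaches a cell whose dimension is its Morse index, provided the latter is finite. At regular values it does not matter whether strict or nonstrict lower level sets are taken.

\begin{theorem}[Deformation for $\mathcal P$]\label{thm:def}
If $[a,b]$ contains no Pontryagin value, then the inclusion $M^a\subset M^b$ is a homotopy equivalence.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:dual}, $\Psi$ has no critical value in $[a,b]$. So $Y^a\subset Y^b$ is a homotopy equivalence. The equivalences $T\circ A$ commute with the inclusions.
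\end{proof}

\begin{theorem}[Cell-attachment for $\mathcal P$]\label{thm:cell}
Let $[a,b]$ contain exactly one Pontryagin value, lying in its interior, and let all Pontryagin states with this value be nondegenerate. Then there are finitely many of them, and $M^b$ is homotopy-equivalent to $M^a$ with one cell attached for each. The dimension of the cell is the P-index.
\end{theorem}

\begin{proof}
Let $\bar y$ be such a state, and put $\bar z=T(\bar y)$. By NP1 and Lemma \ref{lem:dual}, $\nabla\Psi$ has the derivative $W/\tau$ at $\bar z$. For $q(z)=\Psi(\bar z)+\langle W(z-\bar z),z-\bar z\rangle/(2\tau)$ we thus have
\[
\nabla(\Psi-q)(z)=o(\|z-\bar z\|),\qquad(\Psi-q)(z)=o(\|z-\bar z\|^2).
\]
By NP2, there is $\gamma>0$ with $\|\nabla q(z)\|\ge\gamma\|z-\bar z\|$. So $\bar z$ is an isolated critical point. Finiteness follows from the compactness of $C$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ near $0$, and equal to $0$ on $[\frac12,\infty)$. On the ball of radius $\varepsilon$ around each $\bar z$, replace $\Psi$ by
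\[
\tilde\Psi(z)=\Psi(z)-\chi\left(\|z-\bar z\|^2/\varepsilon^2\right)(\Psi-q)(z).
\]
The gradient of the cut-off factor is $O(1/\varepsilon)$. For small $\varepsilon$ we therefore get $\|\nabla\tilde\Psi(z)-\nabla q(z)\|\le\frac\gamma2\|z-\bar z\|$ on the ball. Hence $\tilde\Psi$ has the same critical points as $\Psi$. It also has a Lipschitz gradient and satisfies the Palais--Smale condition. On the balls both functions take values in $(a,b)$, so $Y^a$ and $Y^b$ are unchanged. Near $\bar z$ we have $\tilde\Psi=q$, and the Morse index of $q$ is the P-index. Thus $Y^b$ arises from $Y^a$ by attaching the stated cells. Lemma \ref{lem:dual} transfers this to $M^a\subset M^b$.
\end{proof}

\section{Discretization}

To measure the importance of a single T-stationary point we use persistent homology over a fixed field. Suppose that the homology of a family of lower level sets is finite-dimensional and changes at finitely many levels only. It then decomposes into finitely many intervals, called bars. A bar of degree $j$ records the level at which a $j$-dimensional class appears and the level, possibly infinite, at which it disappears.

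Let all T-stationary points of $\mathcal P_k$ be nondegenerate. Between T-stationary levels the lower level sets deform onto each other, and each T-stationary point attaches a cell whose dimension is its T-index. This is shown in \citet[Theorems 2 and 3]{LS}. The argument there is local and covers several points on one level. By the exact homology sequence, the points of T-index $j$ correspond bijectively to the left ends of the bars of degree $j$ together with the finite right ends of the bars of degree $j-1$. If several points share value and index, we fix any such correspondence.

\begin{definition}[Lifespan]
The lifespan of a T-stationary point is the length of the bar of which it is an end.
\end{definition}

Thus the points of finite lifespan cancel in pairs. The indices within a pair are consecutive, and the values differ by the lifespan.

We need the stability theorem for bars, see \citet{BL}. Two families as above are $\varepsilon$-interleaved if there are maps in homology, in both directions, which raise the level by $\varepsilon$, commute with inclusions, and compose to the maps induced by inclusions. In this case there is a partial matching between their bars of each degree. Corresponding ends of matched bars differ by at most $\varepsilon$, and unmatched bars have length at most $2\varepsilon$.

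Let $\vartheta_k$ be the maximum of $\|\alpha(\omega,u)-\alpha(\omega',u)\|$ over $u\in K$ and over $\omega,\omega'$ in a common cube $\Omega_i$. We put
\[
\varepsilon_k=G\left(\inf_{d\ge1}\left\{\frac{(d+1)D_0}{k}+w_d(C)\right\}+\vartheta_k\right).
\]
Then $\varepsilon_k\to0$. If $\dim Y<\infty$, $N=1$, and $\alpha$ is Lipschitz in $\omega$, then $\varepsilon_k=O(1/k)$.

\begin{theorem}[Surviving T-stationary points]\label{thm:mesh}
Let $K=K_c$, and let $\alpha$ have continuous first and second derivatives in $u$. Suppose that all Pontryagin states of $\mathcal P$ are nondegenerate, and denote them by $\bar y^1,\ldots,\bar y^m$. Then there is $\ell>0$ with the following property. For all sufficiently large $k$ such that the T-stationary points of $\mathcal P_k$ are nondegenerate, there are $m$ distinct points $x^1,\ldots,x^m$ among them for which it holds:
\begin{itemize}
\item[(i)] the T-index of $x^l$ equals the P-index of $\bar y^l$, and $|f(x^l)-\varphi(\bar y^l)|\le\varepsilon_k$,
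\item[(ii)] each $x^l$ has lifespan at least $\ell$,
\item[(iii)] every other T-stationary point, of any T-index, has lifespan at most $2\varepsilon_k$.
\end{itemize}
\end{theorem}

\begin{proof}
On $M_k\cong K^k$ the map $A$ is the sum of the maps $\alpha_i(u)=\int_{\Omega_i}\alpha(\omega,u)\dw$. Their images have diameter at most $D_0/k$, and $K_c$ is contractible. For $x\in M$, the state $A(x)$ is within $\vartheta_k$ of
\[
\sum_{i=1}^k k\int_{\Omega_i}\alpha_i(x(\omega))\dw\ \in\ \sum_{i=1}^k\overline{\conv}\,\alpha_i(K)=\overline{\conv}\,A(M_k).
\]
Hence all points of $C$ are within $\vartheta_k$ of the latter set. By Lemmas \ref{lem:hilbert} and \ref{lem:level}, the families $M_k^a$ and $C^a$ are $\varepsilon$-interleaved for every $\varepsilon>\varepsilon_k$.

By Theorems \ref{thm:conv}--\ref{thm:cell}, the family $C^a$ has finitely many bars. Their finite ends correspond to the Pontryagin states in the way described above, with the P-index in place of the T-index. There are only finitely many matchings, so the stability theorem provides one for $\varepsilon=\varepsilon_k$.

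Choose $\ell>0$ such that all bars of $C^a$ have length at least $2\ell$, and let $2\varepsilon_k<\ell$. Then all these bars are matched, and their partners have length at least $\ell$. The ends of the partners are the points $x^1,\ldots,x^m$. All other bars of $M_k^a$ are unmatched and have length at most $2\varepsilon_k$.
\end{proof}

The following example places a copy of the saddle point example of \citet{LS}, up to a reflection, at every point of an interval, and couples the copies weakly.

\begin{example}[Three out of $3^k$]\label{ex}
Let $\Omega=[0,1]$, $K=K_2$, $Y=\R^2$, and $\theta(\omega)=(2\omega-1)/4$. Put
\[
\alpha(\omega,u)=\left(\tfrac12\|u\|^2-u_1-u_2-\theta(\omega)(u_2-u_1),\ u_2-u_1\right),\qquad\varphi(y)=y_1-\tfrac18y_2^2 .
\]
The objective $f$ is quadratic and strongly convex on $L^2$, with Hessian at least $\frac12I$. We write $q=y_2/4$, so that $\nabla\varphi(y)=(1,-q)$ and $|q|\le\frac12$ on $C$.

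\emph{Pontryagin states.} The minimizer in (\ref{eq:pmp}) is $(1-\theta-q,0)$ where $\theta+q<0$, and $(0,1+\theta+q)$ where $\theta+q>0$. The second component of its state is
\[
\mu(q)=\int_0^1\left(\operatorname{sign}(\theta+q)+\theta+q\right)\dw=\begin{cases}5q,&|q|\le1/4,\\ \operatorname{sign}(q)+q,&|q|\ge1/4.\end{cases}
\]
The equation $4q=\mu(q)$ gives three Pontryagin states, with $q=0$ and $q=\pm\frac13$. The function $H$ is positively homogeneous with $H(1,-q)=-\frac12\int_0^1(1+|\theta+q|)^2\dw$. It is smooth near the three relevant points, and $Q_{22}=\mu'(q)$. The operator in Proposition \ref{prop:index} has the eigenvalues $1$ and $1-\mu'(q)/4$. So all three states are nondegenerate. The P-index is $0$ for $q=\pm\frac13$ and $1$ for $q=0$.

\emph{T-stationary points.} Let $\theta_i$ be the mean of $\theta$ on $\Omega_i$. The gradient of $f$ with respect to $x_i$ is $\frac1k\left(x_i-(1-\theta_i-q,\,1+\theta_i+q)\right)$, and $1\pm(\theta_i+q)\in[\frac14,\frac74]$. Hence $x$ is T-stationary if and only if every $x_i$ is one of
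\[
(1-\theta_i-q,\,0),\qquad(0,\,1+\theta_i+q),\qquad(0,0).
\]
For each of the $3^k$ patterns, the equation $4q=\frac1k\sum_{x_i\ne(0,0)}(\pm1+\theta_i+q)$ has a unique solution, and it satisfies $|q|\le\frac5{12}$. So there are exactly $3^k$ T-stationary points. All are nondegenerate, and $2^k$ of them are local minimizers. By Theorem \ref{thm:mesh}, all but three have lifespan $O(1/k)$.

This order is exact. A path from a local minimizer can leave its product of segments only at a point with a component $(0,0)$. By strong convexity, $f$ has increased there by at least $\frac14\cdot\frac1k\cdot(\frac14)^2$. Thus every local minimizer has lifespan at least $1/(64k)$. \qed
\end{example}

The example also shows that the P-index is not the T-index of the discretized point. The feasible point $\bar x$ belonging to $q=0$ is a strict local minimizer with respect to $L^\infty$. For even $k$, its cell averages form a T-stationary point of T-index zero. Nevertheless, a $1$-cell is attached at its level. Of the slope $\mu'(0)=1+4$, the second term is caused by the motion of the switching point, which the T-index does not see. Such terms are familiar from second-order conditions for bang-bang controls, cf.\ \citet{ASZ}.

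\section{Application to SCNO}

Let $\alpha_i:[-1,1]\to\R^d$, $i=1,\ldots,n$, be continuous with $\alpha_i(0)=0$ and with images of diameter at most $D>0$. In this section $A(x)=\sum_i\alpha_i(x_i)$, and we study
\[
\mbox{SCNO}:\quad\min_x\ f(x)=\varphi(A(x))\quad\mbox{s.\,t.}\quad x\in S=\left\{x\in[-1,1]^n\mid\|x\|_0\le s\right\},
\]
where $\|x\|_0$ is the number of nonzero entries and $s\le n$ is an integer. Ridge regression with $d-1$ observations is of this form. We assume that $\varphi$ is $G$-Lipschitz on $C_s=\conv A(S)$. Changing one variable then changes $f$ by at most $GD$. For such problems, \citet{AdE} estimated the duality gap by means of the classical Shapley--Folkman theorem. We compare all lower level sets instead.

The set $S$ is not a product, and $\|x\|_0$ is not continuous. Both obstacles are removed by the relaxation of \citet{BKS}, whose feasible set is
\[
Z=\left\{(x,w)\ \middle|\ (x_i,w_i)\in K_1 \mbox{ for all } i,\ \ N(w)\le s\right\},\qquad N(w)=\sum_{i=1}^n(1-w_i).
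\]
We regard $A$ and $f$ also as functions on $Z$.

\begin{theorem}[Global structure of SCNO]\label{thm:scno}
Let $s\ge d+3$ and $\delta=(3d+11)D$. Then it holds:
\begin{itemize}
\item[(i)] The projection $Z^a\to S^a$ is a homotopy equivalence for every $a$.
\item[(ii)] The map $A:Z\to C_s$ is a $\delta$-equivalence.
\item[(iii)] If $\varphi$ is convex, then every nonempty $S^a$ can be contracted to a point within $S^{a+G\delta}$. Moreover, every $x\in S$ is joined to a global minimizer by a path in $S$ on which $f\le f(x)+G\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The projection maps the compact polyhedron $Z$ onto the compact polyhedron $S$, and its fibres are convex polytopes. Its restriction over the open set $S^a$ is thus a proper surjection with contractible and locally contractible fibres. By \citet{Sm}, it is a weak homotopy equivalence. Since open subsets of polyhedra can be triangulated, it is a homotopy equivalence.

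(ii) Put $m=d+3$. On $(K_1)^n$ consider $\hat A(x,w)=(A(x),D\cdot N(w))\in\R^d\times\R$, where we take the maximum of the two norms. Its summands have images of diameter at most $D$. By Theorem \ref{thm:sf}, it is an $mD$-equivalence to the convex hull $\hat C$ of its range, with maps $\hat R$ and $\hat\Gamma$. Hence $\hat R$ maps
\[
\hat C_0=\{(y,t)\in\hat C\mid t\le D(s-m)\}
\]
into $Z$, and $\hat\Gamma$ keeps all points with $N(w)\le s-m$ within $Z$.

Every $x\in S$ has a lift with $N(w)=s$. Hence $(y,Ds)\in\hat C$ for all $y\in C_s$. Since also $0\in\hat C$, the point $E(y)=(1-m/s)(y,Ds)$ lies in $\hat C_0$. As $\|y\|\le sD$, its first component is within $mD$ of $y$. So $R=\hat R\circ E$ maps $C_s$ into $Z$ with error at most $2mD$.

The homotopy from $(x,w)\in Z$ to $R(A(x))$ has three parts. Let $\ell_i=|x_i|+1-w_i\in[0,2]$ be the distance from $(x_i,w_i)$ to $(0,1)$ along $K_1$. In the first part, we move the components $i=1,2,\ldots$ to $(0,1)$, one after another and at unit speed. We stop at time $2m+2$, or earlier if all have arrived. This motion is continuous in $(x,w)$ and does not increase $N$.

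If not all components have arrived, then the $\ell_i$ of those which have arrived add up to at least $2m$. Since $1-w_i=\min\{\ell_i,1\}\ge\ell_i/2$, the value of $N$ has then dropped by at least $m$. In either case the end point $(x',w')$ satisfies $N(w')\le s-m$. Only components with $\ell_i>1$ affect $A$, and at most $2m+2$ of them have moved. So $A$ stays within $(2m+2)D$ of $A(x)$.

In the second part, we follow $\hat\Gamma$ from $(x',w')$ to $\hat R(\hat A(x',w'))$. In the third part, we apply $\hat R$ to the segment from $\hat A(x',w')$ to $E(A(x))$, which lies in $\hat C_0$. Both parts stay in $Z$. Along them, $A$ stays within $(2m+2)D+mD=\delta$ of $A(x)$.

(iii) The first claim follows from (i), (ii) and Lemma \ref{lem:level}. For the second, let $x^*$ be a global minimizer. The homotopy in (ii) joins lifts of $x$ and $x^*$ to $R(A(x))$ and $R(A(x^*))$. Connect the latter two points by the image under $R$ of the segment from $A(x)$ to $A(x^*)$. On this segment we have $\varphi\le f(x)$. Projecting the resulting path to $S$ proves the claim.
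\end{proof}

Thus, for convex $\varphi$, the barrier around any local minimizer of SCNO is at most $(3d+11)GD$, however large $n$ and $s$ are. The auxiliary variables make every T-stationary point of the relaxation degenerate, but they also turn the sparsity constraint into one more continuous sum, to which Theorem \ref{thm:sf} applies.

\begin{thebibliography}{99}

\bibitem[Agrachev et~al.(2002)]{ASZ} Agrachev, A.~A., Stefani, G., and Zezza, P. (2002). Strong optimality for a bang-bang trajectory. \emph{SIAM J. Control Optim.}, 41:991--1014.

\bibitem[Agrachev and Vakhrameev(1991)]{AV} Agrachev, A.~A. and Vakhrameev, S.~A. (1991). Morse theory and optimal control problems. In \emph{Nonlinear Synthesis}, pages 1--11. Birkh\"auser.

\bibitem[Askari et~al.(2022)]{AdE} Askari, A., d'Aspremont, A., and El~Ghaoui, L. (2022). Approximation bounds for sparse programs. \emph{SIAM J. Math. Data Sci.}, 4:514--530.

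\bibitem[Aubin and Ekeland(1976)]{AE} Aubin, J.-P. and Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. \emph{Math. Oper. Res.}, 1:225--245.

\bibitem[Aumann(1965)]{Au} Aumann, R.~J. (1965). Integrals of set-valued functions. \emph{J. Math. Anal. Appl.}, 12:1--12.

\bibitem[Bauer and Lesnick(2015)]{BL} Bauer, U. and Lesnick, M. (2015). Induced matchings and the algebraic stability of persistence barcodes. \emph{J. Comput. Geom.}, 6(2):162--191.

\bibitem[Billera and Sturmfels(1992)]{BS} Billera, L.~J. and Sturmfels, B. (1992). Fiber polytopes. \emph{Ann. of Math.}, 135:527--549.

\bibitem[Bressan and Colombo(1988)]{BC} Bressan, A. and Colombo, G. (1988). Extensions and selections of maps with decomposable values. \emph{Studia Math.}, 90:69--86.

\bibitem[Burdakov et~al.(2016)]{BKS} Burdakov, O.~P., Kanzow, C., and Schwartz, A. (2016). Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method. \emph{SIAM J. Optim.}, 26:397--425.

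\bibitem[Freeman and Bruna(2017)]{FB} Freeman, C.~D. and Bruna, J. (2017). Topology and geometry of half-rectified network optimization. In \emph{International Conference on Learning Representations}.

\bibitem[Fryszkowski(1983)]{Fr} Fryszkowski, A. (1983). Continuous selections for a class of non-convex multivalued maps. \emph{Studia Math.}, 76:163--174.

\bibitem[Fu(1989)]{Fu} Fu, J.~H.~G. (1989). Curvature measures and generalized Morse theory. \emph{J. Differential Geom.}, 30:619--642.

\bibitem[Jongen et~al.(2009)]{JRS} Jongen, H.~Th., R\"uckmann, J.-J., and Shikhman, V. (2009). MPCC: critical point theory. \emph{SIAM J. Optim.}, 20:473--484.

\bibitem[L\"ammel and Shikhman(2021)]{LS} L\"ammel, S. and Shikhman, V. (2021). Optimality conditions for mathematical programs with orthogonality type constraints. arXiv preprint, October 2021.

\bibitem[Palais(1963)]{Pa} Palais, R.~S. (1963). Morse theory on Hilbert manifolds. \emph{Topology}, 2:299--340.

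\bibitem[Samet(1987)]{Samet} Samet, D. (1987). Continuous selections for vector measures. \emph{Math. Oper. Res.}, 12:536--543.

\bibitem[Shikhman(2024)]{Sh} Shikhman, V. (2024). Stationarity in nonsmooth optimization between geometrical motivation and topological relevance. arXiv:2409.04222.

\bibitem[Smale(1957)]{Sm} Smale, S. (1957). A Vietoris mapping theorem for homotopy. \emph{Proc. Amer. Math. Soc.}, 8:604--610.

\bibitem[Starr(1969)]{Starr} Starr, R.~M. (1969). Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica}, 37:25--38.

\bibitem[Toland(1978)]{To} Toland, J.~F. (1978). Duality in nonconvex optimization. \emph{J. Math. Anal. Appl.}, 66:399--415.

\end{thebibliography}
\end{document}
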